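# The Densest k-Subgraph Problem for k Above √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Densest $k$-Subgraph problem (D$k$S) asks for $k$ vertices of an $n$-vertex graph that span as many edges as possible. We give randomized polynomial-time approximation algorithms for arbitrary graphs when $k\ge\sqrt n$. For every fixed $\varepsilon>0$ we obtain the ratio $O(n^{3/8+\varepsilon}k^{-1/4})$. For every fixed integer $j\ge3$ and $n^{j/(j+2)}\le k\le n^{1-1/j}$ we also obtain $O(n^{\varepsilon}(n/k)^{j/(j+2)})$. At $k=n^{1-1/j}$ this lowers the exponent of $n$ from $(j-1)/j^2$, due to Bhaskara et al., to $1/(j+2)$. The exponent $1/4$ at $k=\sqrt n$, which is conjectured to be optimal, is unchanged.

## 1. Introduction

This paper studies how well D$k$S can be approximated in the worst case when $k$ is larger than $\sqrt n$. In this range, eigenvalues are known to do better than subgraph counting on random graphs. An arbitrary graph may have many large eigenvalues that are unrelated to its dense subgraphs, and most of our work goes into handling them.

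### 1.1. Definitions

**Definition 1.1** (Densest $k$-Subgraph). The input is a simple graph $G=(V,E)$ with $n$ vertices and an integer $k\le n$. The goal is a set of $k$ vertices spanning the largest possible number of edges, denoted OPT. An algorithm has *ratio* $r$ if it returns $k$ vertices spanning at least $\mathrm{OPT}/r$ edges.

Throughout, $D=n/k$. We write $\Gamma(S)$ for the set of neighbors of $S$, and $\Gamma^t$ for the $t$-th iterate of $\Gamma$. The number of neighbors of $v$ in $S$ is $\deg(v,S)$, and $e(S,Y)=\sum_{v\in Y}\deg(v,S)$. The matrix $P_S$ is the diagonal projection onto the coordinates in $S$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The *level sets* of a function $g$ on $V$ are the sets $\{v:g(v)\ge\theta\}$.

### 1.2. Previous work

Feige, Kortsarz and Peleg [6] obtained a ratio slightly below $n^{1/3}$, and Goldstein and Langberg [7] lowered it to $n^{0.3159}$. Bhaskara, Charikar, Chlamtáč, Feige and Vijayaraghavan [2] obtained $O(n^{1/4+\varepsilon})$. For $k=n^\alpha$ their ratio is $O(n^{\alpha(1-\alpha)+\varepsilon})$. This *log-density bound* is the best published worst-case guarantee that we know of, and it is matched by Sherali–Adams integrality gaps [5].

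For $k\le\sqrt n$, the Dense versus Random conjecture (see [4, Conjecture 1.4]) implies that the log-density exponent is optimal. Sum-of-squares lower bounds support this [10]. For $k>\sqrt n$, spectral methods reach about $\sqrt{n/k}$ in random models [2, Section 6], but that analysis depends on the randomness of the graph.

### 1.3. Our results

**Theorem 1.2.** *Fix $\varepsilon>0$. In each of the following cases, D$k$S has a randomized polynomial-time algorithm that achieves ratio $O(n^\varepsilon r)$ with probability $1-o(1)$.*

*(a) $k\ge\sqrt n$ and $r=n^{3/8}k^{-1/4}$.*

*(b) $j\ge3$ is a fixed integer, $n^{j/(j+2)}\le k\le n^{1-1/j}$, and $r=(n/k)^{j/(j+2)}$.*

*The degree of the polynomial depends on $\varepsilon$ and $j$.*

**Corollary 1.3.** *Fix $\alpha\in(1/2,1)$ and $\varepsilon>0$, and let $j=\lceil1/(1-\alpha)\rceil$. For $k=\lfloor n^\alpha\rfloor$, ratio $O(n^{\gamma+\varepsilon})$ is achievable in randomized polynomial time, where*
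$$\gamma=\min\Big\{\frac38-\frac\alpha4,\ \frac{(1-\alpha)j}{j+2}\Big\}<\alpha(1-\alpha).$$

*Proof.* If $j\ge4$ then $\alpha>1-1/(j-1)\ge j/(j+2)$, so (b) applies and gives the strict inequality. If $j=3$, the second term is the smaller one only when $\alpha>9/14$, and there (b) applies. The strict inequality for $j=3$ follows from $\alpha(1-\alpha)-(\frac38-\frac\alpha4)=(\alpha-\frac12)(\frac34-\alpha)$. □

The table compares exponents of $n$, omitting $\varepsilon$.

| $k$ | $n^{3/5}$ | $n^{2/3}$ | $n^{3/4}$ | $n^{4/5}$ | $n^{1-1/j}$ |
|---|---|---|---|---|---|
| Bhaskara et al. [2] | $0.24$ | $2/9$ | $3/16$ | $4/25$ | $(j-1)/j^2$ |
| Theorem 1.2 | $0.225$ | $1/5$ | $1/6$ | $1/7$ | $1/(j+2)$ |

At $k=n^{1/2+\delta}$ the exponent falls from $1/4-\delta^2$ to $1/4-\delta/4$. The exponent for random graphs is $1/4-\delta/2$. As $\alpha\to1$, the saving in the exponent over the greedy ratio $n/k$ is asymptotically twice that of [2].

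We do not improve the maximum of the exponent over all $k$. It remains $1/4$, and lowering it would refute the conjecture above. We also do not claim that the new exponents are optimal.

The algorithm builds a polynomially long list of vertex sets and searches for a dense subgraph next to each of them. If every search fails, we show that part of the optimum has small overlap with every eigenspace of large eigenvalue, which contradicts its density. The main tool is Lemma 5.2. It bounds a sum of matrices indexed by the unknown optimum in terms of a sum indexed by all vertices.

Several ingredients come from earlier work.

- Degree trimming and local search around iterated neighborhoods are from [6, 2]. Accumulating small dense subgraphs follows [7, Section 4].
- Lemma 3.1(c) is the standard eigenvalue bound for graphs with an orientation of small out-degree; see [8].
- Controlling large eigenvalues by the spread of walks is in the spirit of [1].
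- Compressing a diagonal matrix to a subspace in order to detect a sparse vector appears, for random subspaces, in [9].
- Bounding long matrix products through $\sum_v M_v\otimes M_v$ is a known device for the joint spectral radius [3].

### 1.4. Paper structure

Section 2 reduces Theorem 1.2 to a gap problem, and Section 3 gives the algorithm for it. Section 4 selects a convenient part of the optimum. Section 5 bounds its overlap with the large eigenvalues. Section 6 combines these bounds to obtain the ratio.

## 2. Reducing D$k$S to a gap problem

Fix $\varepsilon\in(0,1)$ and one case of Theorem 1.2. In case (a) put $j=2$. Define
$$w=r^2/D,\qquad d=n^\varepsilon r,\qquad \rho=\lceil\log_2^2 n\rceil .$$
The hypotheses then read
$$\text{(a)}\quad D\le k,\quad w^4=k/D;\qquad\qquad\text{(b)}\quad D^{j/2}\le k\le D^{j-1},\quad w^{j+2}=D^{j-2}.$$
In both cases $w\ge1$.

We assume that $n$ is large in terms of $\varepsilon$ and $j$, since smaller instances can be solved exactly. The notation $f\lesssim g$ means $f\le(\log n)^Cg$, where $C$ depends only on $\varepsilon$ and $j$.

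**Theorem 2.1.** *For these parameters there is a deterministic polynomial-time algorithm with the following property. If some $k$ vertices span at least $kd$ edges, it finds a nonempty set $W$ with $|W|\le2k$ that spans at least $\rho|W|$ edges.*

*Proof of Theorem 1.2 from Theorem 2.1.* If $\mathrm{OPT}<4kd$, then any $\min(|E|,\lfloor k/2\rfloor)$ edges give ratio $O(d)$. Otherwise, by trying powers of two, we may assume that we know $\pi\le1$ with $4kd\le\pi\,\mathrm{OPT}<8kd$. The algorithm returns the best solution over all these attempts.

Form $G'$ by keeping each edge independently with probability $\pi$. With probability $1-o(1)$, the optimum keeps at least $2kd$ edges.

A sum $\xi$ of independent indicators with mean $\mu$ satisfies $\Pr[\xi\ge2\mu+t]\le e^\mu2^{-2\mu-t}\le2^{-t}$. By a union bound, with probability $1-o(1)$ every set $W$ satisfies
$$|E_{G'}(W)|\le2\pi|E_G(W)|+3|W|\log_2n.\tag{2.1}$$

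Apply Theorem 2.1 to $G'$ repeatedly, each time deleting the edges spanned by the set found. Stop once at least $\rho k$ edges have been deleted. Since $\rho\le d$, the hypothesis of Theorem 2.1 holds at every call.

The sets found before the last call have total size less than $k$. So the union of all the sets found has at most $3k$ vertices, and it spans at least $\rho k$ edges of $G'$. By (2.1), it spans at least $\rho k/(4\pi)=\Omega(\mathrm{OPT}/d)$ edges of $G$. Pad it to size $k$, or shrink it to size $k$ by repeatedly deleting a vertex of minimum degree. This loses only a constant factor. □

## 3. The algorithm

### 3.1. Testing a set

Put $R=4\rho$. To *test* a set $S$, split it in a fixed way into $\lceil|S|/k\rceil$ *blocks* of size at most $k$. For each block $C$, form the bipartite graph between a copy of $C$ and a copy of $V$, with adjacency as in $G$. Repeatedly delete vertices of degree less than $R$.

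Suppose that a nonempty graph survives, with sides $C'\subseteq C$ and $Y'$. Choose $Y\subseteq Y'$ of size $\min(k,|Y'|)$. Then $e(C',Y)\ge R\max(|C'|,|Y|)$. So $W=C'\cup Y$ is as required in Theorem 2.1, and the algorithm returns it.

If nothing survives for any block, we say that $S$ *passes*. Define the set of *exceptional vertices*
$$X(S)=\{v:\deg(v,S)>2R\lceil|S|/k\rceil\}.$$

**Lemma 3.1.** *Suppose that $S$ passes, in a graph with adjacency matrix $A$ and maximum degree $\Delta$. Then:*

*(a) $e(S,Y)\le R\,(|S|+\lceil|S|/k\rceil|Y|)$ for every set $Y$.*

*(b) $e(S,X(S))\le2R|S|$ and $|X(S)|\le\min(k,|S|)$.*

*(c) $\|AP_S\|^2\le4R\Delta\lceil|S|/k\rceil$.*

*Proof.* For each block, orient every edge away from the endpoint that was deleted first. All out-degrees are less than $R$. Summing over the blocks gives (a), and taking $Y=X(S)$ gives (b).

For a block $C$, the orientation writes $AP_C$ as a sum of two 0/1 matrices. One has row sums at most $R$ and column sums at most $\Delta$, and the other has the reverse. Each has norm at most $\sqrt{R\Delta}$. Now (c) follows from $AP_SA=\sum_CAP_CA$. □

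### 3.2. Filters

Let $A$ be the adjacency matrix. For each power of two $\lambda\in[1,n]$, define the rational symmetric matrix
$$T=T_\lambda=\big(A^2(A^2+\lambda^2I)^{-1}\big)^j .$$
It satisfies $T^2\preceq(A/\lambda)^{2m}$ for $0\le m\le j$. On eigenvectors of $A$ whose eigenvalue has absolute value at least $\lambda$, its eigenvalue is at least $2^{-j}$.

Let $S_1,\dots,S_h$ be sets, where $2\le h\le j$. Put $S_0=V$ and
$$V_t=S_t\setminus\big(X(S_{t-1})\cup X(S_{t+1})\big)\qquad(0\le t\le h),$$
omitting the undefined terms. A walk $z_0,\dots,z_h$ is *layered* if $z_t\in V_t$ for all $t$. The *filter* $F_v$ is the set of starting vertices of layered walks that end at $v$.

Put $M_v=TP_{F_v}T$ and $\tau=\lceil1/\varepsilon\rceil$. For $0\le i\le\tau$ define
$$\psi(v_1,\dots,v_i)=\sum_{v_{i+1},\dots,v_\tau\in V}\|M_{v_1}\cdots M_{v_\tau}\|_F^2 .$$

### 3.3. The list

Put $c=20j$ and $\ell^*=c(\lceil4/\varepsilon\rceil+1)$.

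**Algorithm 3.2.**

*a) Test $V$ and $X(V)$. Then delete all edges meeting $X(V)$. From here on, all notation refers to the remaining graph.*

*b) Let $\mathcal L_0$ consist of $V$ and all singletons.*

*c) For $0\le\ell<\ell^*$, obtain $\mathcal L_{\ell+1}$ by adding the following sets to $\mathcal L_\ell$:*

- *the blocks, pairwise intersections and pairwise differences of members of $\mathcal L_\ell$;*
- *the level sets of $\deg(\cdot,S)$, for all $S\in\mathcal L_\ell$;*
- *the level sets of $v\mapsto|(T_\lambda^2)_{zv}|$, for all $\lambda$ and $z$;*
- *the level sets of $\psi(v_1,\dots,v_i,\cdot)$, for all $\lambda$, all $2\le h\le j$, all $S_1,\dots,S_h\in\mathcal L_\ell$, all $i<\tau$ and all $v_1,\dots,v_i$.*

*d) Test every member of $\mathcal L_{\ell^*}$.*

A function on $V$ has at most $n+1$ level sets. Hence $|\mathcal L_{\ell+1}|\le n^{O(\tau)}|\mathcal L_\ell|^j$. There are constantly many rounds and all arithmetic is rational, so the running time is polynomial. Both $\Gamma(S)$ and $X(S)$ are level sets of $\deg(\cdot,S)$.

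To prove Theorem 2.1, **assume from now on that a set $H$ of $k$ vertices spans at least $kd$ edges of the input and that every tested set passes.** We will reach a contradiction.

By Lemma 3.1, step (a) deletes at most $2Rk$ edges inside $H$. Afterwards, therefore, $e(H,H)\ge kd$, the maximum degree is $\lesssim D$, and $X(V)=\emptyset$.

## 4. A stable part of the optimum

We measure how well a set $S$ captures a set $U$ by $|S\cap U|^2/|S|$. The next lemma finds a dense part of $H$ that is covered by sets from the list, and on which $c$ further rounds cannot do much better by this measure. For $p\in\{1,2\}$, write $\bar p=3-p$.

**Lemma 4.1.** *There are an index $\ell\le\ell^*-c$ and, for $p=1,2$, sets $U_p\subseteq H$, families $\mathcal S_p\subseteq\mathcal L_\ell$, and numbers $\kappa_p\ge k/D$ and $s_p$. There is also a bipartite graph $B$ on disjoint copies of $U_1$ and $U_2$, whose edges are edges of $G$. They satisfy the following.*

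*(i) $B$ has $\gtrsim kd$ edges and minimum degree $\gtrsim d$.*

*(ii) The members of $\mathcal S_p$ have sizes in $[s_p,2s_p)$, and $|\mathcal S_p|\le k/\sqrt{\kappa_ps_p}$.*

*(iii) Each vertex $v$ on side $p$ of $B$ is assigned a set $S(v)\in\mathcal S_p$ containing it. No $B$-neighbor of $v$ lies in $X(S(v))$.*

*(iv) $|Z\cap U_p|\le\sqrt{n^\varepsilon\kappa_p|Z|}$ for every $Z\in\mathcal L_{\ell+c}$.*

*Proof.* Define the *cost* of a family as $\sum_S\sqrt{|S|}$. At stage $i$ we maintain sets $U_1,U_2$ and numbers $\kappa_1,\kappa_2\ge k/D$ such that

- $e(U_1,U_2)\ge3^{-i}kd$;
- $\kappa_1\kappa_2\ge n^{i\varepsilon}$;
- each $U_p$ has a cover by members of $\mathcal L_{ci}$ of cost at most $k/\sqrt{\kappa_p}$.

At stage $0$ take $U_p=H$, $\kappa_p=k/D$ and the cover $\{V\}$.

At stage $i$, start with $U_p'=U_p$. While some $Z\in\mathcal L_{c(i+1)}$ has $|Z\cap U'_p|>\sqrt{n^\varepsilon\kappa_p|Z|}$, remove $Z$ from $U_p'$. The sets used cover $U_p''=U_p\setminus U_p'$ at cost at most $k/\sqrt{n^\varepsilon\kappa_p}$.

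One of the pairs $(U_1'',U_2)$, $(U_1,U_2'')$ and $(U_1',U_2')$ accounts for at least a third of $e(U_1,U_2)$. In the first two cases, enter stage $i+1$ with that pair and multiply the corresponding $\kappa_p$ by $n^\varepsilon$. A cover of a nonempty set costs at least $1$, so always $\kappa_p\le k^2$. Hence the third case occurs at some stage $i\le4/\varepsilon$. Take that pair, with the existing covers, and put $\ell=ci$. Property (iv) now holds, and later deletions preserve it.

Let $B$ consist of all adjacent pairs in $U_1\times U_2$, and assign each vertex a set of its side's cover that contains it. Group these sets by size, in powers of two. Keep the group on each side, together with its vertices, so that the kept pair of groups carries the most edges. This gives (ii) and leaves $\gtrsim kd$ edges.

Next delete the edges that violate (iii). The set $X(S)$ passes, and $|X(S)|\le\min(k,|S|)\le\sqrt{k|S|}$. By Lemma 3.1(a) applied to $X(S)$, the number of deleted edges is at most
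$$R\sum_{p}\sum_{S\in\mathcal S_p}\Big(\sqrt{k|S|}+|\{v\in U_p:S(v)=S\}|\Big)\lesssim k\sqrt D\le n^{-\varepsilon}kd .$$
So $b\gtrsim kd$ edges remain. Finally, repeatedly delete vertices of degree less than $b/(4k)$. At least $b/2$ edges survive, which gives (i). □

Call the members of $\mathcal L_{\ell+c}$ *listed*. Every set to which we apply Lemma 3.1 or property (iv) below is obtained from members of $\mathcal L_\ell$ in at most $c$ rounds, and so is listed.

Put $x_p=s_p/k\le D$. We next show that the covering sets cannot be small. Call a listed set $Z$ a *$(\sigma,q)$-set on side $p$* if $|Z|\lesssim\sigma$ and $\gtrsim d\sqrt{q\sigma}$ edges of $B$ have their side-$p$ endpoint in $Z$.

**Lemma 4.2.** *Let $Z$ be a $(\sigma,q)$-set on side $p$, with $\sigma\le k$ and $qd^2\ge n^\varepsilon\sigma$.*

*(a) We have $qd^2/D\lesssim n^\varepsilon\kappa_{\bar p}$.*

*(b) If $x_{\bar p}\ge1$, then $qd^2\lesssim n^\varepsilon k$, and there is a $(\sigma x_{\bar p},qw)$-set on side $\bar p$.*

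*Proof.* Let $Y\subseteq U_{\bar p}$ be the set of $B$-neighbors of $Z\cap U_p$. By Lemma 3.1(a), $d\sqrt{q\sigma}\lesssim\sigma+|Y|$. The left side is at least $n^{\varepsilon/2}\sigma$, so $|Y|\gtrsim d\sqrt{q\sigma}$. Since $Y\subseteq\Gamma(Z)$ and $|\Gamma(Z)|\lesssim\sigma D$, property (iv) gives (a).

By (iii), the sets $Z_S=S\cap\Gamma(Z\setminus X(S))$ with $S\in\mathcal S_{\bar p}$ cover $Y$. If $x_{\bar p}\ge1$, each has size $\lesssim\sigma x_{\bar p}$. By (ii), one of them satisfies
$$|Z_S\cap U_{\bar p}|^2\gtrsim\sigma x_{\bar p}\cdot q\kappa_{\bar p}d^2/k .$$
Property (iv) gives $qd^2\lesssim n^\varepsilon k$. Since $\kappa_{\bar p}d^2/k\ge w$, property (i) shows that $Z_S$ is the required set. □

**Lemma 4.3.** *(a) We have $x_1,x_2\ge w$.*

*(b) Let $p\in\{1,2\}$ and $m\le4$. Let $\sigma_t$ be the product of the first $t$ terms of the sequence $x_p,x_{\bar p},x_p,x_{\bar p}$. If $\sigma_t\le\min(k,w^{t+1}D)$ for $0\le t\le m$, then $w^{m+1}D<k$.*

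*Proof.* (a) Suppose that $x_1<w$. If also $x_2<w$, number the sides so that $\kappa_1\ge\kappa_2$. Put $x=\max(1,x_1)\le w$.

The members of $\mathcal S_1$ have $\lesssim x|\mathcal S_1|$ blocks in total. By (i) and (ii), one block is an $(s_1/x,q)$-set with $q=\kappa_1/x$. Here $s_1/x\le k$ and
$$qd^2\ge n^{2\varepsilon}\kappa_1D\ge n^{2\varepsilon}k.$$
This contradicts Lemma 4.2(a) if $x_2<w$, and Lemma 4.2(b) otherwise.

(b) A single vertex on side $\bar p$ is a $(1,1)$-set. We have $w^td^2=n^{2\varepsilon}w^{t+1}D\ge n^\varepsilon\sigma_t$. So Lemma 4.2(b) produces a $(\sigma_t,w^t)$-set for each $t\le m$. One more application gives $n^{2\varepsilon}w^{m+1}D\lesssim n^\varepsilon k$. □

## 5. Bounding the overlap with the large eigenvalues

Fix a power of two $\lambda$ with $r\le\lambda\le\|A\|$. Put $T=T_\lambda$ and $y=\lambda^2/D$, so that $w\le y\lesssim D$. Let $u_p$ be the indicator vector of $U_p$. This section bounds
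$$a_p=\|Tu_p\|^2/k\le1 .$$

### 5.1. Small sets

**Lemma 5.1.** *Let $1\le m\le j$, and suppose that $W,\Gamma(W),\dots,\Gamma^{m-1}(W)$ are listed. Then*
$$\|P_WT\|^2\lesssim y^{-m}\big(1+|W|D^{m-1}/k\big).$$

*Proof.* We have $\|TP_W\|\le\lambda^{-m}\|A^mP_W\|$ and
$$A^mP_W=(AP_{\Gamma^{m-1}(W)})\cdots(AP_{\Gamma(W)})(AP_W).$$
By Lemma 3.1(c), the factor containing $\Gamma^t(W)$ has squared norm $\lesssim D(1+|W|D^t/k)$. This proves the claim for every $m$ up to and including the first one with $|W|D^{m-1}>k$. Beyond that value, each increment of $m$ multiplies the claimed bound by $\Theta(D/y)\gtrsim1$. So the claim holds there as well. □

### 5.2. Sums indexed by the optimum

Let $g\ge0$ be a function whose level sets are listed. The level set at height $\theta$ has at most $\min(n,\|g\|^2/\theta^2)$ elements. Integrating (iv) over $0\le\theta\le\|g\|$ gives
$$\sum_{v\in U_p}g(v)\le K_p\|g\|,\qquad\text{where } K_p=(1+\ln n)\sqrt{n^\varepsilon\kappa_p}.\tag{5.1}$$

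The following lemma is a matrix version of (5.1). For the matrices $M_v$ of Section 3.2, define $\Phi(Y)=\sum_{v\in V}M_vYM_v$. This is a self-adjoint operator on real $n\times n$ matrices with the Frobenius inner product.

**Lemma 5.2.** *For all $S_1,\dots,S_h\in\mathcal L_\ell$ and $p\in\{1,2\}$,*
$$\Big\|\sum_{v\in U_p}M_v\Big\|^2\lesssim n^{2\varepsilon}\kappa_p\|\Phi\| .$$

*Proof.* Apply (5.1) to the square root of $\psi(v_1,\dots,v_i,\cdot)$. This gives
$$\sum_{v\in U_p}\sqrt{\psi(v_1,\dots,v_i,v)}\le K_p\sqrt{\psi(v_1,\dots,v_i)} .$$
The matrix $M=\sum_{v\in U_p}M_v$ is symmetric. Using the last inequality $\tau$ times,
$$\|M\|^\tau\le\|M^\tau\|_F\le\sum_{v_1,\dots,v_\tau\in U_p}\sqrt{\psi(v_1,\dots,v_\tau)}\le K_p^\tau\sqrt{\psi()} .$$
Also $\psi()=\operatorname{tr}\Phi^\tau(I)\le n\|\Phi\|^\tau$. Therefore $\|M\|^2\le K_p^2n^{1/\tau}\|\Phi\|$. □

### 5.3. The norm of $\Phi$

A *pattern* from side $p$ has layers $1,\dots,h$, where $2\le h\le j/2+1$. Even layers belong to side $p$ and odd layers to side $\bar p$. Each layer is either *free* or *covered*, and the last layer must be covered.

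- In a free layer $t$, take $S_t=V$, $\Delta_t=D$ and $\kappa^{(t)}=k/D$.
- In a covered layer $t$ on side $p'$, let $S_t$ range over $\mathcal S_{p'}$, and take $\Delta_t=x_{p'}$ and $\kappa^{(t)}=\kappa_{p'}$.

Put $\Delta_0=D$. By Lemma 4.3, $1\le w\le\Delta_t\le D$. Every vertex of $V_{t-1}\cup V_{t+1}$ has $\lesssim\Delta_t$ neighbors in $V_t$. By (ii), the number $N_t$ of choices for $S_t$ satisfies
$$N_t^2\Delta_t\le k/\kappa^{(t)}.\tag{5.2}$$

For $L\subseteq\{1,\dots,h\}$, put $\Delta_L=\prod_{t\in L}\Delta_t$ and define
$$Q_L=\min\Big\{\frac k{\Delta_L},\ \min_{1\le m\le j}y^{-m}\Big(\frac k{\Delta_L}+D^{|L|+m-1}\Big)\Big\},\qquad Q=\Delta_1\cdots\Delta_{h-1}+\max_LQ_L .$$
We refer to the first entry of the minimum as the choice $m=0$. The value $Q_\emptyset$ does not depend on the pattern.

**Lemma 5.3.** *For every choice of $S_1,\dots,S_h$ in a pattern, $\|\Phi\|\lesssim\zeta Q/k$, where $\zeta=\Delta_1\cdots\Delta_h$.*

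*Proof.* Let $C(z,z')$ be the number of vertices $v$ with $z,z'\in F_v$. Then
$$\langle Y,\Phi(Y)\rangle=\sum_{z,z'}C(z,z')\,(TYT)_{zz'}^2\ \ge 0 .$$
Row $z$ of $TYT$ is $T$ applied to row $z$ of $TY$, and $\|TY\|_F\le\|Y\|_F$. So it suffices to prove, for every vertex $z$ and every $g=Tg'$ with $\|g'\|\le1$, that
$$\sum_{z'}C(z,z')g(z')^2\lesssim\zeta Q/k.\tag{5.3}$$

Let $Z\subseteq V_h$ be the set of ends of layered walks from $z$. It is listed, and $|Z|\lesssim\zeta$. Put $f_h=\mathbf 1_Z$ and $f_{t-1}=P_{V_{t-1}}Af_t$. Then $f_0(z')$ counts the layered walks from $z'$ to $Z$, so $C(z,z')\le f_0(z')$.

*Claim.* Pointwise, $f_t\lesssim\beta_t+\sum b\,\mathbf 1_W$, where $\beta_h=0$ and $\beta_t=(\zeta/k)\Delta_{t+1}\cdots\Delta_{h-1}$ for $t<h$. The sum has $\lesssim1$ terms. In each term, $W\subseteq V_t$ is listed, and some $L\subseteq\{t+1,\dots,h\}$ satisfies
$$b\lesssim\prod_{t<i\le h,\ i\notin L}\Delta_i,\qquad b|W|\lesssim\zeta\prod_{i\in L}\Delta_{i-1}.\tag{5.4}$$

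The claim holds for $t=h$. We pass from $t$ to $t-1$. Since $f_t$ is supported on $V_t$, the constant contributes $\lesssim\beta_t\Delta_t\le\beta_{t-1}$. A term $b\mathbf 1_W$ contributes $b\deg(\cdot,W)$ on $V_{t-1}$, which we split in two.

- Outside $X(W)$, it is $\lesssim b|W|/k+b\mathbf 1_{W'}$, where $W'=\Gamma(W)\cap V_{t-1}$. The first summand is $\lesssim\beta_{t-1}$ by (5.4). Since $|W'|\lesssim|W|\Delta_{t-1}$, the second satisfies (5.4) with $t$ added to $L$.
- Split $X(W)\cap V_{t-1}$ into $O(\log n)$ classes $W'$ on which $b'\le\deg(\cdot,W)<2b'$. For a nonempty class, $b'\lesssim\Delta_t$, and $b'|W'|\lesssim|W|$ by Lemma 3.1(b). So $bb'\mathbf 1_{W'}$ satisfies (5.4) with $L$ unchanged.

This proves the claim.

At $t=0$ the constant contributes at most $\beta_0=\zeta\Delta_1\cdots\Delta_{h-1}/k$ to (5.3). Every other term has $b\lesssim\zeta/\Delta_L$ and $b|W|\lesssim\zeta D^{|L|}$, and it contributes at most $b\|P_WT\|^2$. By Lemma 5.1 and the bound $\|P_WT\|\le1$, this is $\lesssim\zeta Q_L/k$. □

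### 5.4. The overlap

**Lemma 5.4.** *For every pattern from side $p$,*
$$a_p^2\lesssim n^{-2\varepsilon}\frac{Q}{(wD)^h}\prod_{t=1}^{h-1}\frac k{\kappa^{(t)}}\ \le\ \frac Q{Dw^h}.\tag{5.5}$$
*In addition, for $p=1,2$,*
$$a_p^2\lesssim n^\varepsilon\kappa_pQ_\emptyset/k.\tag{5.6}$$

*Proof.* Since $h\le j/2+1$, the hypotheses in Section 2 give $D^{h-1}\le k$ and $r\ge D^{1-1/h}$.

Fix $z$ on side $p$, and let $Y_t$ be the set of ends of walks of length $t$ from $z$ in $B$. For $t<h$, the set $\Gamma^t(z)$ contains $Y_t$ and has size $\lesssim D^t\le k$. So (i) and Lemma 3.1(a) give
$$d|Y_t|\lesssim D^t+|Y_{t+1}|.$$
As $d^{t+1}\ge n^\varepsilon D^t$, induction yields $|Y_h|\gtrsim d^h$.

By (iii), every walk $z_0,\dots,z_h$ in $B$ from side $p$ is layered for the choice $S_t=S(z_t)$ in the covered layers. Let $p'$ be the side of the last layer. It follows that the nonnegative diagonal matrix
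$$\sum_{S_1,\dots,S_h}\ \sum_{v\in U_{p'}}P_{F_v}$$
has entries $\gtrsim d^h$ on $U_p$. Multiply by $T$ on both sides, and apply Lemmas 5.2 and 5.3 to each choice of the sets. Since $a_p\le\|TP_{U_p}T\|$, we get
$$d^ha_p\lesssim N_1\cdots N_h\cdot n^\varepsilon\sqrt{\kappa^{(h)}\zeta Q/k}\ \le\ n^\varepsilon\Big(Q\prod_{t=1}^{h-1}\frac k{\kappa^{(t)}}\Big)^{1/2}.$$
The last step uses (5.2). Now (5.5) follows from $d^{2h}\ge n^{4\varepsilon}(wD)^h$ and $k/\kappa^{(t)}\le D$.

For (5.6), apply Lemma 5.1 to a singleton. It shows that every row of $T$, and hence every row of $T^2$, has squared norm $\lesssim Q_\emptyset/k$. Applying (5.1) to the absolute values of each row of $T^2$ gives
$$ka_p=\sum_{z,v\in U_p}(T^2)_{zv}\lesssim kK_p\sqrt{Q_\emptyset/k}.\qquad\square$$

## 6. Computing the final ratio

**Lemma 6.1.** *For every $\lambda$ as in Section 5, $a_1a_2\lesssim w/y$.*

*Proof.* Each of the following conditions is sufficient.

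- **(C1)** From each side, some pattern has $Q\lesssim Dw^{h+1}/y$.
- **(C2)** From one side, some pattern has $Q\lesssim Dw^{h+2}/y^2$.
- **(C3)** From one side, the pattern with $h=2$ and both layers covered has $Q\,Q_\emptyset\lesssim D^2w^4/y^2$.

For (C1), use (5.5) on both sides. For (C2), use (5.5) on that side and $a_{\bar p}\le1$ on the other. For (C3), multiply (5.5) for side $p$ by (5.6) for side $\bar p$. The factor $\kappa_{\bar p}$ cancels, leaving $a_1^2a_2^2\lesssim Q\,Q_\emptyset/(wD)^2$.

We verify one of these conditions in each case. Recall that $w\le y\lesssim D$.

**Case 1: $j=2$.** Here $k=w^4D$. If $x_p\le w^2$, then $\sigma_1\le w^2$, $\sigma_2\le w^2D$ and $\sigma_3\le w^4D$. This contradicts Lemma 4.3(b) with $m=3$. Hence $x_1,x_2>w^2$.

Take $h=2$ with both layers covered. For $|L|=0,1,2$ choose $m=2,1,0$ respectively. This gives $Q_\emptyset\lesssim Dw^4/y^2$ and
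$$Q\lesssim Dw^4/y^2+Dw^2/y+D .$$
If $y\le w^2$, the first term dominates and (C2) holds. Otherwise $Q\lesssim D$ and (C3) holds.

**Case 2: $j=3$.** Here $D=w^5$ and $k\le w^{10}$. Number the sides so that $x_1\le x_2$. If $x_1x_2\le\sqrt k$, then for $p=1$ and $t\le4$ we have $\sigma_t\le k^{t/4}\le w^{t+6}$. This contradicts Lemma 4.3(b) with $m=4$. Hence $x_1x_2>\sqrt k$.

Every pattern with $h=2$ therefore satisfies
$$Q_\emptyset\lesssim\frac{w^{10}}{y^3},\qquad Q_{\{t\}}\lesssim\min\Big\{\frac{w^{10}}{y^2},\ \frac{k/\Delta_t+w^5}{y}\Big\},\qquad Q_{\{1,2\}}\le w^5 .$$
If $y\ge w^2$, then $Q\lesssim w^6$ and $Q\,Q_\emptyset\lesssim w^{14}/y^2$, which is (C3).

Suppose that $y<w^2$, and leave the first layer free. From side $p$,
$$Q\lesssim w^5+\frac{w^{10}}{y^3}+\frac{k}{x_py}.$$
If $k/x_1\le w^8$, then $Q\lesssim w^8/y$ from both sides, which is (C1). Otherwise $k/x_2<x_1\sqrt k<k^{3/2}/w^8\le w^7$. Then $Q\lesssim w^9/y^2$ from side $2$, which is (C2).

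**Case 3: $j=4$.** Here $D=w^3$ and $k\le w^9$. First take $h=2$ with a free first layer. From side $p$,
$$Q_\emptyset\lesssim\frac{w^9}{y^4},\qquad Q_{\{1\}}\lesssim\frac{w^6}{y^2},\qquad Q_{\{2\}}\lesssim\min\Big\{\frac{w^9}{y^3},\frac{w^9}{x_py^2}\Big\},\qquad Q_{\{1,2\}}\lesssim\frac{w^6}{y}.$$
Also $\Delta_1=w^3\lesssim w^6/y$. So if $y^2\ge w^3$, or if $x_1,x_2\ge w^2$, then $Q\lesssim w^6/y$ from both sides, which is (C1).

Otherwise $y<w^{3/2}$ and, say, $x_1<w^2$. From either side take $h=3$. Of the first two layers, cover the one on side $1$ and leave the other free. Then $\Delta_1\Delta_2\le w^5$.

Every $\Delta_t$ is at least $w$, and one of them equals $w^3$. For $|L|=0,1,2,3$ choose $m=4,3,1,0$ respectively. This gives
$$Q\lesssim w^5+\frac{w^9}{y^4}+\frac{w^9}{y^3}+\frac{w^7}y+w^4\lesssim\frac{w^7}y,$$
which is (C1).

**Case 4: $j\ge5$.** Leave every layer free except the last, and put
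$$h=\begin{cases}j/2&\text{if }j\text{ is even},\\(j+1)/2&\text{if }j\text{ is odd and }y\le\sqrt{Dw},\\(j-1)/2&\text{if }j\text{ is odd and }y>\sqrt{Dw}.\end{cases}$$
If $L$ contains $i$ free layers, then $\Delta_L\ge D^i$ and $|L|\le i+1$. Choose $m=j-1-2i\ge0$. Since $k\le D^{j-1}$, we get $Q_L\lesssim D^{j-1-i}y^{-m}$.

This bound is geometric in $i$, so it is largest at $i=h-1$ or at $i=0$. Hence (C1) follows from
$$\max\big\{yD^{h-1},\ D^{j-h}y^{2h-j},\ D^{j-1}y^{2-j}\big\}\lesssim Dw^{h+1}=D^{j/2}w^{h-j/2}.\tag{6.1}$$

We check the first two terms for each choice of $h$.

- For $h=j/2$, both are $\lesssim D^{j/2}$.
- For $h=(j+1)/2$, both equal $yD^{(j-1)/2}\le D^{j/2}\sqrt w$.
- For $h=(j-1)/2$, the first is $\lesssim D^{(j-1)/2}$ and the second equals $D^{(j+1)/2}/y$. Both are $\lesssim D^{j/2}/\sqrt w$.

Since $D^{j-2}=w^{j+2}$, the third term satisfies (6.1) if $y^{j-2}w^{h+1}\ge w^{j+2}$. This holds whenever $h\ge3$, because $y\ge w$. The only other possibility is $j=5$ and $h=2$. There $y^2>Dw\ge w^3$, so $y^3w^3\ge w^7$, as required. □

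*Proof of Theorem 2.1.* Let $\lambda_0<2r$ be the least power of two that is at least $r$. For each power of two $\lambda\in[\lambda_0,\|A\|]$, let $\Pi_\lambda$ project onto the eigenvectors of $A$ whose eigenvalues have absolute value in $[\lambda,2\lambda)$. Then $\|\Pi_\lambda u_p\|\le2^j\|T_\lambda u_p\|$.

Since $w/y=r^2/\lambda^2$, Lemma 6.1 gives $\lambda\|\Pi_\lambda u_1\|\|\Pi_\lambda u_2\|\lesssim rk$. There are $O(\log n)$ values of $\lambda$, so by (i),
$$kd\lesssim u_1^{\mathsf T}Au_2\le\lambda_0k+\sum_\lambda2\lambda\|\Pi_\lambda u_1\|\|\Pi_\lambda u_2\|\lesssim rk=n^{-\varepsilon}kd .$$
This is false for large $n$. So some set tested by Algorithm 3.2 does not pass, and its test returns the required set $W$. This proves Theorem 2.1, and with it Theorem 1.2. □
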